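\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{enumitem,xspace}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\pa}[1]{\left(#1\right)}
\newcommand{\FreeAdaGrad}{\textsc{Free AdaGrad}\xspace}
\newcommand{\AdaGrad}{\textsc{AdaGrad}\xspace}
\DeclareMathOperator{\Proj}{Proj}

\title{Parameter-free projected gradient descent\\ through a single potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \FreeAdaGrad algorithm of Chzhen, Giraud and Stoltz minimizes a convex function over a closed convex set, with no Lipschitz assumption and no knowledge of the distance to a minimizer. We give a short, self-contained proof of its regret bound. The original analysis bounds the regret separately between consecutive doublings of the step size. We observe instead that the test performed by the algorithm keeps a simple potential non-negative, so that one telescoping sum covers the whole run. The algorithm and the assumptions are unchanged, and the constants are smaller.
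\end{abstract}

\section{Introduction}

Let $f$ be a convex function with a minimizer $x_*$ over a closed convex set $\Theta\subseteq\R^d$, which need not be bounded. Starting from $x_1\in\Theta$, projected gradient descent computes $x_{t+1}=\Proj_\Theta(x_t-\eta_tg_t)$, where $g_t\in\partial f(x_t)$. We measure its performance by the regret
\[
R_T=\sum_{t=1}^T\big(f(x_t)-f(x_*)\big)\,.
\]
For an $L$-Lipschitz function, the textbook step size $\|x_1-x_*\|/(L\sqrt T)$ yields $R_T\leq\|x_1-x_*\|L\sqrt T$, see~\cite{Nes18}. \AdaGrad~\cite{SM10,DHS11} replaces $L\sqrt T$ by a quantity computed from the observed subgradients, but its tuning still involves a bound on the distance to $x_*$. Chzhen, Giraud and Stoltz~\cite{CGS23} removed this last requirement. Their algorithm, \FreeAdaGrad, doubles the scale of the step size whenever the next iterate would land too far from $x_1$. Our purpose is to give a simpler proof of their main theorem. Earlier work, and what we borrow from it, is reviewed after Theorem~\ref{thm:main}.

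\medskip\noindent
\textbf{Main contributions.}
\begin{enumerate}[noitemsep,topsep=0.5ex,leftmargin=.6cm]
\item We bound the regret by the growth of any ball around $x_1$ that contains the iterates (Lemma~\ref{lem:potential}). This one inequality replaces the phase-by-phase regret analysis of~\cite{CGS23}.
\item We read the number of doublings directly off the last rejected step size (Lemma~\ref{lem:doublings}).
\item We recover the main theorem of~\cite{CGS23}, and its version for general step-size normalizations, with smaller constants.
\end{enumerate}

\medskip\noindent
\textbf{Notation.}
The norm $\|\cdot\|$, the inner product $\langle\cdot,\cdot\rangle$ and the projection $\Proj_\Theta$ are Euclidean, and $\log$ is the natural logarithm. Given the input $\gamma_0$ and the sequence $(h_t)$ of Algorithm~\ref{algo}, we write
\[
\Delta=\|x_1-x_*\|\,,\quad D_{\gamma_0}=\max\{\Delta,\gamma_0\}\,,\quad
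S_T=\sum_{t=1}^T\|g_t\|^2\,,\quad v_t=\frac{\|g_t\|^2}{h_t^2}\,,\quad V_T=\sum_{t=1}^Tv_t\,.
\]
Finally, $H(s)=\sqrt{(1+s)\log(\e(1+s))}$ for $s\geq0$.

\section{Main result}

Algorithm~\ref{algo} restates \FreeAdaGrad. We say that an integer $k$ is \emph{rejected} at round $t$ if it fails the test on Line~\ref{line:test}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\FreeAdaGrad~\cite{CGS23}}\label{algo}
\SetKwInput{Input}{Input}
\SetKwInput{Initialization}{Initialization}
\Input{$x_1\in\Theta$, $\gamma_0>0$}
\Initialization{$\Gamma_1=0$, $k_0=1$, and $\gamma_k=\gamma_02^k$ for $k\geq1$}
\For{$t\geq1$}{
get $g_t\in\partial f(x_t)$\;
$h_t=H(S_t)$\label{line:h}\;
$x_t^+(k)=\Proj_\Theta\big(x_t-\gamma_kg_t/h_t\big)$\;
$k_t=\min\Big\{k\geq k_{t-1}\,:\,\|x_t^+(k)-x_1\|\leq 2\gamma_k/\sqrt k+\sqrt{\Gamma_t^2+\gamma_k^2v_t}\Big\}$\label{line:test}\;
$x_{t+1}=x_t^+(k_t)$ and $\Gamma_{t+1}=\sqrt{\Gamma_t^2+\gamma_{k_t}^2v_t}$\;
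}
\end{algorithm}

We work in the setting of~\cite{CGS23}. In particular, no bound on the subgradients is imposed.

\begin{assumption}\label{ass}
The function $f$ is real-valued on an open neighborhood of the closed convex set $\Theta$. Its restriction to $\Theta$ is convex and attains its minimum at some $x_*\in\Theta$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for all $\gamma_0>0$ and $T\geq1$, Algorithm~\ref{algo} is well defined and
\[
R_T\leq D_{\gamma_0}\,H(S_T)\sqrt{\log_2\pa{\frac{2D_{\gamma_0}}{\gamma_0}}}\;\Big[\,2.2\log\log\big(\e(1+S_T)\big)+6.4\,\Big]\,.
\]
\end{theorem}

The main result of~\cite{CGS23} is announced as their Theorem~1 and stated precisely as their Corollary~1. It is the above inequality with the larger quantities $H(S_{T+1})$, $6$ and $6.5$ in place of $H(S_T)$, $2.2$ and $6.4$. The announced form abbreviates the logarithms, and we treat it in Appendix~\ref{app:form}.

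To our knowledge, the original proof is the only earlier one, and it is the work closest to ours. The idea of doubling the step size appears in Streeter and McMahan~\cite{SM12}, with restarts and a known Lipschitz constant. Carmon and Hinder~\cite{CH22} use the distance traveled from $x_1$ as a proxy for $\Delta$, as do the later methods DoG~\cite{IHC23} and DADA~\cite{MRVS25}. These three papers analyze other algorithms and focus on the optimization error; for unweighted averages of the DoG iterates, see~\cite[Appendix~D]{IHC23}.

Two ingredients of our proof come from this line of work. The first is the inequality
\begin{equation}\label{eq:tangent}
\tfrac12\|x-x_*\|^2=\tfrac12\Delta^2+\langle x-x_1,x_1-x_*\rangle+\tfrac12\|x-x_1\|^2\;\geq\;\tfrac12\Delta^2-\Delta\|x-x_1\|\,,
\end{equation}
which is the key step of~\cite[Lemma~1]{CH22} and is also used in~\cite{CGS23,MRVS25}. The second is the bound on $\|x_t^+(k)-x_1\|$ that opens the proof of our Lemma~\ref{lem:doublings}. It is taken from~\cite{CGS23} and is close to~\cite[Lemma~2]{CH22}. Potential functions are a classical tool for gradient methods, see~\cite{BG19}. What we add is the particular potential~\eqref{eq:potential}, which carries the analysis across the doublings.

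\section{Warm-up: where the potential comes from}

The only property of $f$ that we use is $0\leq f(x_t)-f(x_*)\leq\langle g_t,x_t-x_*\rangle$. Projecting onto $\Theta$ does not increase the distance to $x_*$. Expanding the square therefore gives the usual one-step inequality: for every $a>0$,
\begin{equation}\label{eq:step}
\Big\|\Proj_\Theta\Big(x_t-\frac{a}{h_t}g_t\Big)-x_*\Big\|^2\leq\|x_t-x_*\|^2-\frac{2a}{h_t}\big(f(x_t)-f(x_*)\big)+a^2v_t\,.
\end{equation}

The rest of this section is motivation and is not used in the proofs. One may read~\eqref{eq:step} as saying that regret is paid from the budget $\frac12\|x_t-x_*\|^2$, each unit spent at scale $a$ adding $1/a$ to the bound. The standard analysis makes the whole budget $\Delta^2/2$ available from the start, when the scale is smallest. This results in the term $\Delta^2/(2\gamma_1)$, which is much too large.

However, by~\eqref{eq:tangent}, at most $\Delta b$ of the budget can be spent while the iterates stay within distance $b$ of $x_1$. We can thus release it in installments, as $b$ grows. Suppose for instance that the radius at scale $\gamma_k$ is just $2\gamma_k/\sqrt k$. Then the $k$th installment adds at most $2\Delta/\sqrt k$ to the bound, and all of them together add at most $4\Delta\sqrt{k_T}$. Our potential is the part of the budget that has been released and not yet spent.

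\section{Meta theorem: an arbitrary non-decreasing normalization}

As in~\cite{CGS23}, we allow any positive non-decreasing sequence $(h_t)_{t\geq1}$ on Line~\ref{line:h} of Algorithm~\ref{algo}. It may depend on the trajectory.

\begin{theorem}\label{thm:meta}
Under Assumption~\ref{ass}, for every such sequence and all $\gamma_0>0$ and $T\geq1$,
\[
R_T\leq h_T\pa{\Delta\sqrt{k_T}\,\big(4+\sqrt{V_T}\big)+\frac{\gamma_{k_T}V_T}{2}}\,.
\]
\end{theorem}

This implies~\cite[Theorem~2]{CGS23}, where the bound reads $h_{T+1}\big(\Delta\sqrt{k_T}(4+2\sqrt{V_T/3})+\gamma_{k_T}V_T\big)$. We deduce it from the next lemma, in which the doubling rule plays no role.

\begin{lemma}\label{lem:potential}
Under Assumption~\ref{ass}, let $x_1\in\Theta$ and $x_{t+1}=\Proj_\Theta(x_t-a_tg_t/h_t)$, where $g_t\in\partial f(x_t)$ and the sequences $(a_t)$ and $(h_t)$ are positive and non-decreasing. If $b_1=0$ and $b_t\geq\|x_t-x_1\|$ for all $t$, then
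\[
R_T\leq h_T\sum_{t=1}^T\pa{\Delta\,\frac{b_{t+1}-b_t}{a_t}+\frac{a_tv_t}{2}}\,.
\]
\end{lemma}

\begin{proof}
Define the potential
\begin{equation}\label{eq:potential}
\Phi_t=\tfrac12\|x_t-x_*\|^2-\tfrac12\Delta^2+\Delta b_t\,.
\end{equation}
We have $\Phi_1=0$, and $\Phi_t\geq0$ by~\eqref{eq:tangent}. For $t\leq T$, we use $f(x_t)\geq f(x_*)$ and then~\eqref{eq:step} to get
\[
\frac{f(x_t)-f(x_*)}{h_T}\leq\frac{f(x_t)-f(x_*)}{h_t}\leq\frac{\Phi_t-\Phi_{t+1}}{a_t}+\Delta\,\frac{b_{t+1}-b_t}{a_t}+\frac{a_tv_t}{2}\,.
\]
We sum over $t$. Since $\Phi_{t+1}\geq0$ and $a_{t+1}\geq a_t$, the potential terms can be dropped:
\[
\sum_{t=1}^T\frac{\Phi_t-\Phi_{t+1}}{a_t}\leq\sum_{t=1}^T\pa{\frac{\Phi_t}{a_t}-\frac{\Phi_{t+1}}{a_{t+1}}}=-\frac{\Phi_{T+1}}{a_{T+1}}\leq0\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Each $k_t$ is finite by Lemma~\ref{lem:doublings} below. The test on Line~\ref{line:test} says precisely that Lemma~\ref{lem:potential} applies with
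\[
a_t=\gamma_{k_t}\,,\qquad b_1=0\,,\qquad b_{t+1}=2\gamma_{k_t}/\sqrt{k_t}+\Gamma_{t+1}\,.
\]
We have $\sum_{t\leq T}a_tv_t\leq\gamma_{k_T}V_T$, so only the increments of $(b_t)$ remain to be bounded. Let $w_k$ be the sum of the $v_t$ over the rounds $t\leq T$ with $k_t=k$. If there are such rounds, they form an interval $\{p,\dots,q\}$, and $b_p\geq\Gamma_p$ gives
\[
b_{q+1}-b_p\leq\frac{2\gamma_k}{\sqrt k}+\sqrt{\Gamma_p^2+\gamma_k^2w_k}-\Gamma_p\leq\gamma_k\pa{\frac{2}{\sqrt k}+\sqrt{w_k}}\,.
\]
We divide by $\gamma_k$ and sum over $k$. Since $\sum_{k\leq n}k^{-1/2}\leq2\sqrt n$ and $\sum_kw_k=V_T$, the Cauchy--Schwarz inequality yields
\[
\sum_{t=1}^T\frac{b_{t+1}-b_t}{a_t}\leq\sum_{k=1}^{k_T}\pa{\frac{2}{\sqrt k}+\sqrt{w_k}}\leq\sqrt{k_T}\,\big(4+\sqrt{V_T}\big)\,.\qedhere
\]
\end{proof}

The second lemma shows that the search on Line~\ref{line:test} terminates, and counts the doublings.

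\begin{lemma}\label{lem:doublings}
In the setting of Theorem~\ref{thm:meta}, every $k_t$ is finite, and
\[
\gamma_{k_T}\leq2D_{\gamma_0}\sqrt{k_T}\qquad\text{and}\qquad k_T\leq2\log_2(2D_{\gamma_0}/\gamma_0)\,.
\]
\end{lemma}

\begin{proof}
Suppose that round $t$ is reached. We apply~\eqref{eq:step}, without its non-positive middle term, to the first $t-1$ steps and then to $x_t^+(k)$. This gives $\|x_t^+(k)-x_*\|^2\leq\Delta^2+\Gamma_t^2+\gamma_k^2v_t$, and hence
\[
\|x_t^+(k)-x_1\|\leq\Delta+\|x_t^+(k)-x_*\|\leq2\Delta+\sqrt{\Gamma_t^2+\gamma_k^2v_t}\,.
\]
So $k$ can be rejected only if $\gamma_k<\Delta\sqrt k$. In particular, $k_t$ is finite.

Let $K=k_T$. If $K=1$, then $\gamma_K=2\gamma_0$. Otherwise $K-1$ was rejected at the first round with $k_t=K$, and $\gamma_K=2\gamma_{K-1}<2\Delta\sqrt{K-1}$. In both cases $\gamma_02^K=\gamma_K\leq2D_{\gamma_0}\sqrt K$. As $\sqrt K\leq2^{K/2}$, it follows that $2^{K/2}\leq2D_{\gamma_0}/\gamma_0$.
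\end{proof}

\subsection{Applications: the main theorem and other normalizations}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:meta},
\[
R_T\leq D_{\gamma_0}\,h_T\sqrt{\log_2(2D_{\gamma_0}/\gamma_0)}\;\big[\,2.2\,V_T+6.4\,\big]\,.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:meta} and the first bound of Lemma~\ref{lem:doublings} give $R_T\leq D_{\gamma_0}h_T\sqrt{k_T}\,(4+\sqrt{V_T}+V_T)$. The last factor is at most $1.5\,V_T+4.5$, because $\sqrt{V_T}\leq(1+V_T)/2$. We conclude with the second bound of Lemma~\ref{lem:doublings}, noting that $1.5\sqrt2\leq2.2$ and $4.5\sqrt2\leq6.4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $H$ is positive and increasing, so Corollary~\ref{cor} applies to $h_t=H(S_t)$. With $S_0=0$, the standard comparison with an integral gives
\[
V_T=\sum_{t=1}^T\frac{S_t-S_{t-1}}{H(S_t)^2}\leq\int_0^{S_T}\frac{\mathrm ds}{(1+s)\log(\e(1+s))}=\log\log\big(\e(1+S_T)\big)\,.\qedhere
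\]
\end{proof}

Corollaries~2--4 of~\cite{CGS23} also follow from Corollary~\ref{cor}. For $h_t=\sqrt{S_t}$ with $g_1\neq0$, the same comparison gives $V_T\leq1+\log(S_T/\|g_1\|^2)$. For $h_t=\sqrt{\varepsilon+S_t}$ with $\varepsilon>0$, it gives $V_T\leq\log(1+S_T/\varepsilon)$. For $h_t=L\sqrt T$ with $\|g_t\|\leq L$, we have $V_T\leq1$, and their constant $12.3$ becomes $8.6$.

\section{Discussion}

The regret bound of \FreeAdaGrad comes down to two facts about its test: an accepted step keeps the potential non-negative, and a rejected step certifies that $\gamma_k<\Delta\sqrt k$. Three parts of the original proof are then no longer needed.

The first is the trajectory inequality~\cite[Lemma~1]{CGS23}, proved there by a summation by parts in $h_t$, a bound on all intermediate distances and an exchange of sums. We leave $h_t$ in the denominator of the non-negative quantity $f(x_t)-f(x_*)$, where it can simply be replaced by $h_T$.

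The second is the regret bound for each phase (a maximal interval on which $k_t$ is constant) and the recombination of these bounds. In~\cite{CGS23}, every phase is charged for the whole of $\Gamma_t$ and $\Gamma_t^2$, including what earlier phases contributed. This repeated counting produces two double sums, which are controlled through the geometric growth of $\gamma_k$. Lemma~\ref{lem:potential} charges each increment once, so these sums never arise. Indeed, our derivation of the bound of Theorem~\ref{thm:meta} only uses that $(\gamma_k)$ is positive and non-decreasing.

The third is the pair of auxiliary integers $k^*$ and $\bar k$ used to count the phases, together with the induction that compares them.

\medskip\noindent
\textbf{Limitations.}\\
\textbf{1)} We improve the constants, but not the order of the logarithmic factors.\\
\textbf{2)} Like the original proof, ours relies on $\langle g_t,x_t-x_*\rangle\geq0$ at every round. It covers neither online convex optimization nor the separate stochastic algorithm of~\cite[Section~5]{CGS23}.

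\appendix

\section{On the abbreviated form of the bound}\label{app:form}

Theorem~1 of~\cite{CGS23} announces the result as
\begin{equation}\label{eq:announced}
R_T\leq c\,D_{\gamma_0}\sqrt{(S_{T+1}+1)\log(1+S_{T+1})\log(1+D_{\gamma_0})}\;\log\log(1+S_T)\,.
\end{equation}
For $S_T\geq2$, our Theorem~\ref{thm:main} implies~\eqref{eq:announced}, with a universal $c$ if $\gamma_0\geq1$ and with $c$ depending only on $\gamma_0$ otherwise. Indeed, $u=\log(1+S_T)$ satisfies $u\geq\log3>1$, so that
\[
H(S_T)^2\leq2(S_{T+1}+1)\log(1+S_{T+1})\qquad\text{and}\qquad2.2\log(1+u)+6.4\leq2.2\log u+8\leq90\log u\,.
\]
Moreover, $2D_{\gamma_0}\leq(1+D_{\gamma_0})^2$ and $D_{\gamma_0}\geq\gamma_0$ give
\[
\log_2\pa{\frac{2D_{\gamma_0}}{\gamma_0}}\leq\pa{3+\frac{\max\{0,\log_2(1/\gamma_0)\}}{\log(1+\gamma_0)}}\log(1+D_{\gamma_0})\,.
\]

Some restriction on $S_T$ and $\gamma_0$ is necessary for~\eqref{eq:announced} to hold literally. Take $\Theta=\R$, $f(x)=L|x|$, $x_1=\gamma_0$ and $T=1$, so that $R_1=L\gamma_0$. For $L=1$, the right-hand side of~\eqref{eq:announced} is negative. For $L=2$ and fixed $c$, it is $O(\gamma_0^{3/2})$ as $\gamma_0\to0$. The display~\eqref{eq:announced} must therefore be read as shorthand for~\cite[Corollary~1]{CGS23}, which its authors designate as the precise statement. Theorem~\ref{thm:main} implies that statement for all $\gamma_0>0$ and all values of $S_T$.

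\end{document}
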